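# Good-for-MDP Emerson-Lei automata without a disjunctive normal form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of making a transition-based Emerson-Lei automaton (TELA) good-for-MDP. For $n$ states and an acceptance condition of length $\ell$, the known construction is exponential in both $n$ and $\ell$. We show that $3^n+\ell n2^n$ states suffice if the result may again be a TELA. The whole automaton, including its acceptance condition, is computable in time polynomial in $2^n$ and the size of the input. Over unrestricted alphabets, the number of states is optimal up to a factor $1+o(1)$ when $\ell=o(1.5^n/n)$, and up to a factor $O(n^{5/2})$ for all $\ell$. Our automata are neither limit-deterministic nor Büchi automata, and we prove that either requirement forces a blow-up exponential in $\ell$. Finally, we show that Markov decision processes can be model checked against nondeterministic Streett automata in time exponential only in the number of automaton states.

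## 1 Introduction

The automata-based analysis of a Markov decision process (MDP) takes place in the product of the MDP with an $\omega$-automaton. If the automaton is nondeterministic, the scheduler has to choose its transitions without knowing the future. Automata for which this never lowers the optimal probability are called *good-for-MDP* (GFM) [9]. Their size largely determines the cost of the analysis.

Emerson-Lei conditions [6,2] keep automata small by allowing any positive Boolean combination of Büchi and co-Büchi conditions. John, Jantsch, Baier and Klüppelholz [11] showed how to make such automata GFM. They expand the condition into disjunctive normal form (DNF) and build one breakpoint automaton per disjunct. For $n$ states and $m$ disjuncts with at most $k$ Büchi atoms each, the result is a limit-deterministic GFM Büchi automaton with $O(2^n+3^nmk)$ states. For a condition of length $\ell$ this gives $2^{O(n+\ell)}$ states, and hence model checking in single-exponential time.

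The factor $m$ is large even for common conditions: a Streett condition with $k$ pairs has $2^k$ disjuncts. This paper shows that the GFM property does not require this factor.

**Contribution.** We translate every TELA into a GFM TELA with $3^n+\ell n2^n$ states (Thm. 3.7). Its acceptance condition has length $O(\ell\,2^n|\delta|)$, where $\delta$ is the transition relation of the input. Thus no part of the automaton is exponential in $\ell$. If Büchi acceptance is required, the construction removes the factor $k$ from the term $3^nmk$, at the price of limit-determinism (Cor. 3.8).

In Sec. 4 we prove the lower bounds in the table below. They use alphabets of size polynomial in $n$ and $\ell$. In particular, for $\ell=o(1.5^n/n)$ the worst-case number of states of a GFM TELA is $(1\pm o(1))3^n$.

| Target | Upper bound in [11] | New upper bound | New lower bound |
|---|---|---|---|
| GFM TELA | $O(3^nmk)$ | $3^n+\ell n2^n$ | $(1-o(1))3^n$ and $\Omega(\ell2^n/n^{3/2})$ |
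| GFM Büchi | $O(3^nmk)$ | $O(m(3^n+kn2^n))$, where $m\le3^{\ell/3}$ | $\Omega(3^{n+\ell/3})$ |
| limit-deterministic TELA | $O(3^nmk)$ | – | $3^{\lfloor\ell/3\rfloor}$, already for $n=2$ |

Finally, we compute maximal probabilities for nondeterministic Streett automata in time polynomial in $2^n$ and the size of the input. For general TELA the time is multiplied by $2^f$, where $f$ is the number of co-Büchi sets (Thm. 5.3).

**Related work.** Limit-determinization of Büchi automata goes back to [5] and uses breakpoints as in [12]. Generalized Büchi automata are handled with $O(k3^n)$ states in [8]. The slim automata of [9] are GFM without being limit-deterministic, and have at most $3^n$ states for Büchi input. For TELA we know of no better bound than that of [11]. The best earlier lower bound in $n$ that we know of is $\Omega(2^n)$ [15]. The exponential cost of passing from Streett to Büchi acceptance is classical [14]. For *deterministic* Streett automata it is avoided in [10] by using alternation. Limit-deterministic TELA are used for complementation in [1].

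We reuse several ideas. Lem. 3.5 refines the analysis of recurrent product states in [5]. Schedulers that retry a fixed finite path until it occurs appear in [9,15]. Our lower bounds treat letters as relations on the states, as in [16], and one of the Markov chains is modeled on the Moran process [13]. The deletion loop in Sec. 5 follows the emptiness checks of [6,3].

## 2 Preliminaries

**Automata.** Let $[n]=\{1,\dots,n\}$. A TELA $\mathcal A=(Q,\Sigma,\delta,I,\alpha)$ has states $Q$, transitions $\delta\subseteq Q\times\Sigma\times Q$ and initial states $I$. The condition $\alpha$ is a positive Boolean combination of *atoms* $\mathrm{Inf}(T)$ and $\mathrm{Fin}(T)$ with $T\subseteq\delta$. An infinite run satisfies $\mathrm{Inf}(T)$ if it takes transitions of $T$ infinitely often, and $\mathrm{Fin}(T)$ otherwise. Likewise, a set of transitions satisfies $\mathrm{Inf}(T)$ if it intersects $T$, and $\mathrm{Fin}(T)$ otherwise. We read *true* as $\mathrm{Fin}(\varnothing)$ and *false* as $\mathrm{Inf}(\varnothing)$.

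The language $\mathcal L(\mathcal A)$ consists of the words with a run from $I$ that satisfies $\alpha$. We write $\theta(U,w)$ for the set of states reachable from $U$ on the finite word $w$. Throughout, $n=|Q|$, and $|\mathcal A|$ is the size of an explicit description of $\mathcal A$.

A *Büchi* condition is a single Inf-atom, and a *Streett* condition is a conjunction of pairs $\mathrm{Fin}(T)\lor\mathrm{Inf}(T')$. A condition without Fin-atoms is *fin-less*. A TELA is *limit-deterministic* if every accepting run enters a set $Q_D$ of states that is closed under transitions and in which each state has at most one successor per letter.

We number the occurrences of atoms in $\alpha$ by $1,\dots,\ell$, where $\ell=|\alpha|$, and call their sets $T_1,\dots,T_\ell$. A set $J\subseteq[\ell]$ is a *model* if $\alpha$ is true when exactly the atoms in $J$ are true. Let
$$\delta_J=\delta\setminus\bigcup\{T_j\mid j\in J\text{ is a Fin-atom}\}.$$
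A run *fulfills* $J$ if it eventually stays in $\delta_J$ and visits $T_j$ infinitely often for each Inf-atom $j\in J$. As $\alpha$ is positive, a run satisfies $\alpha$ iff it fulfills some model, which can be chosen inclusion-minimal.

**Probabilistic systems.** An MDP $\mathcal M=(S,s_0,\mathrm{Act},P,\Sigma,L)$ is finite, has an enabled action in each state, and labels its states by $L:S\to\Sigma$. In a Markov chain each state has one enabled action. A *path from $s$* is a possibly empty sequence $y=s_1\dots s_t$ that can follow $s$ with positive probability. Its label $L(y)$ does not include $L(s)$.

Let $\mathbf{Pr}^{\max}_{\mathcal M}(\mathcal L)$ be the supremum, over all schedulers, of the probability that $L(s_0)L(s_1)\ldots\in\mathcal L$. We use three standard facts [4, Sec. 10.6].

- For $\omega$-regular $\mathcal L$ the supremum is attained by a finite-memory scheduler $\mathfrak S$. It induces a finite Markov chain $\mathcal M_{\mathfrak S}$.
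- Under any scheduler, the state-action pairs taken infinitely often almost surely form an *end component*: a strongly connected sub-MDP that is closed under probabilistic successors.
- Maximal reachability probabilities are computable in polynomial time.

Let $\mathcal G$ be a TELA with one initial state. In state $(s,g)$ of the product $\mathcal M\times\mathcal G$, the scheduler picks an action of $s$ and a transition $(g,L(s),g')$. The next state is $(s',g')$, where $s'$ is drawn according to the action. The automaton $\mathcal G$ is *GFM* if, for every $\mathcal M$, the maximal probability of producing an accepting run in this way is $\mathbf{Pr}^{\max}_{\mathcal M}(\mathcal L(\mathcal G))$. This is the definition of [9,11], applied to arbitrary acceptance conditions. The probability in the product can never exceed this value.

## 3 From TELA to good-for-MDP automata

### 3.1 Construction

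The construction rests on two observations. First, the breakpoint automata for different disjuncts can share their states. A run may announce a model $J$ bit by bit, over and over. The acceptance condition then checks that the transitions taken in the limit agree with $J$.

Second, one breakpoint per Inf-atom is not needed. We follow a *single* run, called the thread, through all required sets $T_j$. Afterwards we wait until every tracked state descends from the thread. Such an attempt may fail, but a scheduler can afford to repeat it.

**Definition 3.1.** The automaton $\mathcal G_{\mathcal A}$ has the states

- $(R,B)$ with $B\subseteq R\subseteq Q$, and
- $(R,q,j,b)$ with $q\in R\subseteq Q$, $j\in[\ell]$ and $b\in\{0,1\}$.

Its initial state is $(I,\varnothing)$. A *step* on the letter $a$ has one of the following forms.

| Form | Source | Target | Side condition |
|---|---|---|---|
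| reset | any state with first component $R$ | $(R',\varnothing)$ | |
| start | $(R,\varnothing)$ | $(R',q',1,b')$ | |
| follow | $(R,q,j,b)$ | $(R',q',j,b)$ | |
| advance | $(R,q,j,b)$ | $(R',q',j+1,b')$ if $j<\ell$, and $(R',\{q'\})$ if $j=\ell$ | $(q,a,q')\in T_j$ if $b=1$ and $j$ is an Inf-atom |
| spread | $(R,B)$ | $(R',B')$ | $\varnothing\ne B\ne R$ and $B'\ne\varnothing$ |

A *claim* is a triple $(U,a,p)$ with $U\subseteq Q$. A transition of $\mathcal A$ *meets* it if it has the form $(p',a,p)$ with $p'\in U$. Steps make the following claims:

- every step claims $(R,a,p)$ for all $p\in R'$;
- follow and advance steps also claim $(\{q\},a,q')$;
- spread steps also claim $(B,a,p)$ for all $p\in B'$.

The transitions of $\mathcal G_{\mathcal A}$ are the steps all of whose claims are met in $\delta$. Let $O_c$ be the set of transitions that make the claim $c$. Let $N_j$ contain those that enter a state $(\cdot,\cdot,j,0)$. Let $\mathit{Brk}$ contain those that leave a *breakpoint*, that is, a state $(R,R)$ with $R\ne\varnothing$. The acceptance condition is
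$$\mathrm{Inf}(\mathit{Brk})\ \land\ \alpha[j\mapsto\mathrm{Fin}(N_j)]\ \land\ \bigwedge_{c}\Big(\mathrm{Fin}(O_c)\lor\bigvee_{\tau\in\delta\text{ meets }c}\ \ \bigwedge_{\substack{j\text{ Fin-atom}\\ \tau\in T_j}}\mathrm{Inf}(N_j)\Big).$$
The second conjunct is $\alpha$ with its $j$-th atom replaced by $\mathrm{Fin}(N_j)$, for every $j$. In the third, $c$ ranges over the claims that are met in $\delta$.

The bit $b$ announces whether $j\in J$. To make this precise, let $\Delta_J$ be the set of transitions of $\mathcal G_{\mathcal A}$ whose claims are all met in $\delta_J$ and which lie in no $N_j$ with $j\in J$.

**Lemma 3.2.** *A run of $\mathcal G_{\mathcal A}$ is accepting iff, for some model $J$, it eventually stays in $\Delta_J$, visits $\mathit{Brk}$ infinitely often, and visits $N_j$ infinitely often for each $j\notin J$.*

**Lemma 3.3.** *It holds that $\mathcal L(\mathcal G_{\mathcal A})=\mathcal L(\mathcal A)$.*

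### 3.2 The good-for-MDP property

The scheduler needs a set $R$ that never dies out and can be regenerated from any one of its descendants. We show that such sets exist.

Fix a finite Markov chain. For a model $J$, the *$J$-graph* has the nodes $S\times Q$. It has an edge $(s,q)\to(s',q')$ if $s'$ is a successor of $s$ and $(q,L(s'),q')\in\delta_J$. The edge *carries* this transition. A strongly connected component (SCC) $C$ of the $J$-graph is *good* if it has an edge and, for each Inf-atom $j\in J$, an edge carrying a transition of $T_j$. For a path $y$ from $s$ to $s'$, let $\theta_C(U,y)$ be the set of all $q'$ such that some walk inside $C$ over $y$ leads from $\{s\}\times U$ to $(s',q')$.

**Definition 3.4.** A *hub* is a tuple $(J,C,s,R)$, where $J$ is a minimal model, $C$ is a good SCC of the $J$-graph and $\{s\}\times R\subseteq C$, such that for every path $y$ from $s$:

- **(H1)** $\theta_C(R,y)\ne\varnothing$;
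- **(H2)** for each $p\in\theta_C(R,y)$ there is a path $y'$ from the end of $y$ to $s$ with $\theta_C(\{p\},y')=\theta_C(R,yy')=R$.

An infinite path $s_0s_1\dots$ *reaches* the hub at time $t$ if $s_t=s$ and $R\subseteq\theta(I,L(s_0\dots s_t))$.

**Lemma 3.5.** *In a finite Markov chain, almost every path with label in $\mathcal L(\mathcal A)$ reaches a hub.*

Once a hub is reached, (H2) provides a finite path on which an attempt succeeds, and (H1) makes failed attempts harmless.

**Proposition 3.6.** *The automaton $\mathcal G_{\mathcal A}$ is GFM.*

**Theorem 3.7.** *Every TELA $\mathcal A$ with $n$ states and an acceptance condition of length $\ell$ has an equivalent GFM TELA with*
$$3^n+\ell\,n\,2^n$$
*states and an acceptance condition of length at most $(\ell+1)(2^n|\delta|+1)$. It can be computed in time $\mathrm{poly}(2^n,|\mathcal A|)$.*

### 3.3 Büchi acceptance

To obtain a Büchi automaton we separate the disjuncts again, but keep the thread.

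**Corollary 3.8.** *If $\alpha$ is a disjunction of $m$ conjunctions with at most $\kappa$ atoms each, then $\mathcal A$ has an equivalent GFM Büchi automaton with at most $2^n+m(3^n+\kappa n2^n)$ states. Every condition of length $\ell$ can be written in this form with $m\le3^{\ell/3}$ and $\kappa\le\ell$.*

In the normal form of [11] we have $\kappa\le k+1$. The bound is then $O(3^nm)$ as long as $k=O(1.5^n/n)$.

## 4 Lower bounds

### 4.1 Good-for-MDP TELA

Thm. 3.7 moves work from the states into the acceptance condition, so one may hope to remove more states in the same way. The next two statements limit this. They place no restriction on the form or length of the acceptance condition of the target.

**Proposition 4.1.** *There are Büchi automata with $n$ states and $O(n^2)$ letters for which every equivalent GFM TELA has at least $(1-o(1))3^n$ states.*

**Proposition 4.2.** *For all $n\ge4$ and $\ell\ge1$ there is a TELA with $n$ states, $O(n^2+n\ell)$ letters and a conjunction of $\ell$ Inf-atoms as its condition, for which every equivalent GFM TELA has at least $\frac{\ell}{n}\binom{n}{\lfloor n/2\rfloor}$ states.*

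Both proofs consider the transitions that a successful scheduler uses infinitely often on a suitable Markov chain. Any run that uses exactly these transitions infinitely often is accepting. With too few states, they can be reordered into a run on a word outside the language.

Let $\mathrm{gfm}(n,\ell)$ be the least $N$ such that every TELA with $n$ states and at most $\ell$ atoms, over any finite alphabet, has an equivalent GFM TELA with at most $N$ states. Since $\binom n{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$, Thm. 3.7 and the two propositions give the following.

**Theorem 4.3.** *It holds that $\Omega(3^n+\ell2^n/n^{3/2})\le\mathrm{gfm}(n,\ell)\le3^n+\ell n2^n$. If $\ell=o(1.5^n/n)$, then $\mathrm{gfm}(n,\ell)=(1\pm o(1))3^n$.*

### 4.2 Büchi acceptance and limit-determinism

The automata of [11] have two properties that $\mathcal G_{\mathcal A}$ lacks. Each of them alone brings back the exponential dependence on $\ell$.

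**Proposition 4.4.** *There are TELA with $n$ states, $O(n^2+v)$ letters and $3v+1$ atoms for which every equivalent GFM Büchi automaton has at least $(1-o(1))3^{n+v}$ states, where $o(1)$ depends only on $n$.*

With Cor. 3.8, the worst-case size of a GFM Büchi automaton is therefore $\Theta(3^{n+\ell/3})$ for $\ell=O(1.5^n/n)$.

**Proposition 4.5.** *For every $v\ge1$ there are a two-state TELA with $3v$ atoms and a two-state Streett automaton with $3v$ pairs, both over $6v$ letters, for which every equivalent limit-deterministic TELA has at least $3^v$ states.*

For these automata Thm. 3.7 yields GFM TELA with $9+8\ell=O(v)$ states.

## 5 Probabilistic model checking

By Prop. 4.5, an algorithm that explicitly builds an equivalent deterministic or limit-deterministic automaton needs time exponential in the number of Streett pairs. The automaton $\mathcal G_{\mathcal A}$ avoids this blow-up, but its condition is no longer a Streett condition. We therefore search for the structures behind hubs directly in the MDP.

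A *link* is an edge $(s,R,q)\xrightarrow{\gamma}(s',R',q')$ with $q\in R\subseteq Q$, $q'\in R'\subseteq Q$, $P(s,\gamma,s')>0$ and $(q,L(s'),q')\in\delta$. It *carries* this transition of $\mathcal A$. Its *shadow* is $(s,R)\xrightarrow{\gamma}(s',R')$.

**Definition 5.1.** A nonempty set $F$ of links is a *bundle* if:

- **(B1)** the graph formed by $F$ is strongly connected;
- **(B2)** for each shadow $(s,R)\xrightarrow{\gamma}(s',R')$ of $F$ and each $q'\in R'$, some link of $F$ with this shadow ends in $(s',R',q')$;
- **(B3)** for each such shadow and each $s''$ with $P(s,\gamma,s'')>0$, the set $F$ has a shadow $(s,R)\xrightarrow{\gamma}(s'',R'')$.

A bundle is *accepting* if the set of transitions it carries satisfies $\alpha$. Let $W$ be the set of pairs $(s,R)$ that occur in shadows of accepting bundles.

**Lemma 5.2.** *The value $\mathbf{Pr}^{\max}_{\mathcal M}(\mathcal L(\mathcal A))$ equals the maximal probability of producing a prefix $s_0\dots s_t$ such that $(s_t,R)\in W$ for some $R\subseteq\theta(I,L(s_0\dots s_t))$.*

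Bundles can be decomposed much like end components, which leads to the following bounds.

**Theorem 5.3.** *Let $\mathcal M$ be an MDP with rational probabilities and $\mathcal A$ a TELA with $n$ states. The value $\mathbf{Pr}^{\max}_{\mathcal M}(\mathcal L(\mathcal A))$ can be computed*

1. *in time $2^f\cdot\mathrm{poly}(2^n,|\mathcal A|,|\mathcal M|)$, where $f$ is the number of distinct sets in Fin-atoms;*
2. *in time $\mathrm{poly}(2^n,|\mathcal A|,|\mathcal M|)$ if $\alpha$ is a disjunction of conjunctions of clauses $\mathrm{Fin}(T)\lor\varphi$ with fin-less $\varphi$. This includes Streett conditions and their disjunctions.*

## 6 Conclusion

The acceptance condition of a TELA contributes only an additive term, linear in its length, to the number of states of an equivalent GFM TELA. The exponential dependence in [11] is unavoidable if the target must be a Büchi automaton or limit-deterministic.

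Some questions remain. The second term in Thm. 4.3 is determined only up to a factor $O(n^{5/2})$. We do not know whether the same number of states can be achieved with an acceptance condition of length polynomial in $|\mathcal A|$. We have also not evaluated the constructions experimentally.

## A Proofs for Sec. 3

**Proof of Lemma 3.2.** Given a run, let $J$ be the set of those $j$ for which it satisfies $\mathrm{Fin}(N_j)$. This is the only set that can have the properties in the lemma. The second conjunct of the acceptance condition says that $J$ is a model. The innermost conjunction for $\tau$ says that no Fin-atom $j$ with $\tau\in T_j$ belongs to $J$, which means $\tau\in\delta_J$. So the third conjunct says that every claim made infinitely often is met in $\delta_J$. By the choice of $J$, this holds iff the run eventually stays in $\Delta_J$. ∎

**Proof of Lemma 3.3.** "$\subseteq$": Consider a run on $w$ that eventually stays in $\Delta_J$, for a model $J$, and visits $\mathit{Brk}$ infinitely often. Let $R_t$ be its first component at time $t$. By the claims, every state of $R_{t+1}$ has a predecessor in $R_t$, and eventually it has one via $\delta_J$. Let $t_1<t_2<\dots$ be the times at which the run is in a breakpoint and from which it uses only $\Delta_J$.

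Only resets leave a breakpoint. Hence the run between $t_i$ and $t_{i+1}$ ends with a start step, then follow and advance steps through the indices $1,\dots,\ell$, and then zero or more spread steps. The thread states form a run of $\mathcal A$ in $\delta_J$. The bit is $1$ at every index $j\in J$, so this run visits $T_j$ for each Inf-atom $j\in J$. By the claims of the spread steps, it can be continued in $\delta_J$ to any state of $R_{t_{i+1}}$. It can also be extended backwards in $\delta_J$ to a state of $R_{t_i}$.

The sets $R_{t_i}$ are finite and nonempty. By König's lemma, infinitely many of these finite runs fit together to form an infinite run from a state of $R_{t_1}$. Extending it backwards to $I$ gives a run on $w$ that fulfills $J$.

"$\supseteq$": Let $q_0q_1\dots$ be a run from $I$ that fulfills a minimal model $J$. We use $\{q_t\}$ as the first component at each time $t\ge1$, and take resets until the run stays in $\delta_J$. Then we repeat the following. We start a thread along the run, using the bit $1$ exactly at the indices in $J$. At an Inf-atom $j\in J$ we follow until the next transition in $T_j$ and advance on it. At any other index we advance at once. The last advance enters a breakpoint $(\{q_t\},\{q_t\})$, which we leave by a reset. The resulting run is accepting by Lem. 3.2. ∎

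**Proof of Lemma 3.5.** Let $s_0s_1\dots$ be a path whose label has an accepting run $q_0q_1\dots$, and let $J$ be a minimal model that this run fulfills. The nodes $(s_t,q_{t+1})$ eventually form a walk inside one SCC $C$ of the $J$-graph. This SCC is good, and some node $(s,q)$ of it is visited infinitely often. We call $(J,C,s,q)$ a *type* of the path.

A type is *live* if, with positive probability, an infinite path from $s$ lifts to a walk in $C$ that starts in $(s,q)$. By the Markov property and a union over all times, the paths with a type that is not live form a null set. There are finitely many types, so it suffices to consider one live type.

Call a set $U$ *immortal at $s'$* if $\theta_C(U,y)\ne\varnothing$ for all paths $y$ from $s'$. Images of immortal sets under $\theta_C$ are immortal. Some set $\theta_C(\{q\},y)$ is immortal at the end of $y$. Indeed, the pairs consisting of the end of $y$ and $\theta_C(\{q\},y)$ form a finite Markov chain. If each of them could reach a pair with the empty set, then the set would almost surely become empty, contradicting liveness.

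As $C$ is strongly connected, we can extend this $y$ so that it ends in $s$ and the set contains $q$. Now consider all paths $u$ from $s$ to $s$ for which $\theta_C(\{q\},u)$ is immortal at $s$ and contains $q$. Choose one for which $R=\theta_C(\{q\},u)$ has maximal size.

We show that $(J,C,s,R)$ is a hub. Condition (H1) is immortality. For (H2), let $y$ end in $s'$ and let $p\in\theta_C(R,y)$. Take a walk in $C$ from $(s',p)$ to $(s,q)$, over a path $y''$, and put $y'=y''u$. Then
$$R\subseteq\theta_C(\{p\},y')\subseteq\theta_C(R,yy')=\theta_C(\{q\},uyy').$$
The last set is immortal and contains $q$. By maximality it equals $R$.

On a path of the given type there are infinitely many $t$ with $s_t=s$ and $q\in\theta(I,L(s_0\dots s_t))$. Whether $t$ has this property depends only on the path up to $t$. After each such time, $u$ follows with a fixed positive probability. So almost every path with infinitely many such times continues with $u$ after one of them, and then it has reached the hub. ∎

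**Proof of Proposition 3.6.** Let $\mathfrak S$ be a finite-memory scheduler that is optimal for $\mathcal L(\mathcal A)$ on $\mathcal M$. Our scheduler on the product takes the actions of $\mathfrak S$ and keeps track of the path in $\mathcal M_{\mathfrak S}$. Note that it knows $s_t$ when it chooses the transition for $L(s_t)$.

It takes resets to $(\theta(I,L(s_0\dots s_t)),\varnothing)$ until the path reaches a hub $(J,C,s,R)$ of $\mathcal M_{\mathfrak S}$. After each further path $y$ it uses $\theta_C(R,y)$ as the first component. The claims about first components are then met in $\delta_J$. The pairs of chain state and first component form a finite Markov chain. By (H1) and (H2) the pair $(s,R)$ always remains reachable, so it almost surely occurs infinitely often.

Since $C$ is good, it contains a walk from $\{s\}\times R$ with $\ell$ distinguished edges as follows. They come after the first edge, the walk ends with the last of them, and the $j$-th carries a transition of $T_j$ whenever $j\in J$ is an Inf-atom. Let $y$ be the path underlying this walk and $p$ its last automaton state. Take $y'$ from (H2).

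Whenever the chain is in $s$ and the automaton is in $(R,\varnothing)$, the scheduler begins an *attempt*.

1. Along $y$ it leads the thread through the walk. It starts on the first edge, advances on the distinguished edges and follows otherwise. It uses the bit $1$ exactly at the indices in $J$.
2. Along $y'$ it spreads, with second component $\theta_C(\{p\},\cdot)$, until a breakpoint is reached. By (H2) these sets are nonempty, and a breakpoint is reached at the end of $y'$ at the latest.

If the chain deviates from $yy'$, the scheduler ends the attempt with a reset. Outside attempts it always resets.

Attempts have bounded length, so almost surely infinitely many are made. Each reaches a breakpoint with at least the probability of $yy'$, whatever happened before. Hence almost surely infinitely many succeed. All transitions after the hub lie in $\Delta_J$, and each successful attempt visits every $N_j$ with $j\notin J$. By Lem. 3.2 the run is almost surely accepting once a hub is reached. By Lem. 3.5 and Lem. 3.3, this happens with probability at least $\mathbf{Pr}^{\max}_{\mathcal M}(\mathcal L(\mathcal G_{\mathcal A}))$. ∎

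**Proof of Theorem 3.7.** By Lem. 3.3 and Prop. 3.6, only the size remains to be bounded. There are $3^n$ pairs $(R,B)$ and $n2^{n-1}$ pairs $(R,q)$ with $q\in R$. This gives $3^n+2\ell\cdot n2^{n-1}$ states.

The first two conjuncts of the acceptance condition have $\ell+1$ atoms. For a fixed $U$, each transition of $\mathcal A$ meets at most one claim $(U,a,p)$. So the third conjunct has at most $2^n|\delta|(\ell+1)$ atoms. All transitions and acceptance sets are found by inspecting each triple of source, letter and target. ∎

**Proof of Corollary 3.8.** Let $\mathcal A_i$ be $\mathcal A$ with the $i$-th disjunct as its condition. Its only model $J_i$ consists of all its atoms. Take disjoint copies of the automata $\mathcal G_{\mathcal A_i}$, each restricted to $\Delta_{J_i}$. Add an initial component with the $2^n$ states $(R,\varnothing)$. It has all resets whose claims are met in $\delta$, both within itself and into each copy. The accepting transitions are those in $\mathit{Brk}$.

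An accepting run is also a run of some $\mathcal G_{\mathcal A_i}$ that eventually stays in $\Delta_{J_i}$ and visits $\mathit{Brk}$ infinitely often. This is all that the proof of "$\subseteq$" in Lem. 3.3 uses. The runs built for "$\supseteq$" and for Prop. 3.6 take only resets until they commit to a minimal model, that is, to a disjunct. At that point they can move to the corresponding copy. So the automaton is equivalent to $\mathcal A$ and GFM.

For a general condition, multiply out. The number $m$ of disjuncts is $1$ for an atom, is additive over $\lor$, and is multiplicative over $\land$. The bound $m\le3^{\ell/3}$ is Selfridge's bound on numbers built from $\ell$ ones (see [7]), and follows by induction. Products are immediate, and $m_1+m_2\le m_1m_2$ if $m_1,m_2\ge2$. Further, $1+m_2\le3^{1/3}m_2$ if $m_2\ge3$. The remaining sums $2$ and $3$ need at least two and three atoms, respectively. ∎

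## B Proofs for Sec. 4

In the proofs of Props. 4.1, 4.2 and 4.4, the automaton $\mathcal A$ has the states $[n]$, called *rows*. Each row has at most one incoming transition per letter. A run on a finite word is therefore determined by its last row.

A strongly connected Markov chain $\mathcal M$ *drives* $\mathcal A$ if:

- its label lies in $\mathcal L(\mathcal A)$ almost surely;
- there are sets $R_s\neq\varnothing$ with $\theta(I,L(s_0\dots s_t))=R_{s_t}$ for every initial path $s_0\dots s_t$;
- for each $s$ and $q\in R_s$ there is a *take-over path*: a path $y$ from $s$ such that every run of $\mathcal A$ on $L(y)$, initial or not, starts in $q$.

**Lemma B.1.** *Let $\mathcal M$ drive $\mathcal A$, and let $\mathcal G$ be a GFM TELA equivalent to $\mathcal A$. There is a strongly connected graph $H$ whose vertices are pairs $(s,g)$ and whose edges $(s,g)\to(s',g')$ follow edges of $\mathcal M$ and are labeled by transitions $(g,L(s'),g')$ of $\mathcal G$. With $\mathcal T$ the set of these labels, every vertex $(s,g)$ satisfies:*

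1. *Every path of $\mathcal M$ from $s$ lifts to a path of $H$ from $(s,g)$.*
2. *There is a word $x$ with $\theta(I,x)=R_s$ such that $xw\in\mathcal L(\mathcal A)$ whenever $w$ labels a $\mathcal T$-path from $g$ that uses each transition of $\mathcal T$ infinitely often.*
3. *The set $R_s$ depends only on $g$. We denote it by $R_g$.*

*Proof.* Some scheduler on $\mathcal M\times\mathcal G$ produces an accepting run with positive probability. So there is a reachable end component whose set $\mathcal T$ of automaton transitions satisfies the acceptance condition of $\mathcal G$.

Let $(s,g')$ be a vertex if the end component contains the choice of $g'$ at some state $(s,g)$. For a vertex $(s,g')$ and a successor $s'$ of $s$, the state $(s',g')$ lies in the end component. We draw an edge to $(s',g'')$ for each of its choices $g''$. This graph is strongly connected, has the label set $\mathcal T$ and satisfies 1.

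As the end component is reachable, for each vertex $(s,g)$ some initial path ending in $s$ has a label $x$ on which $\mathcal G$ can reach $g$. This gives 2.

For 3., let $(s,g)$ and $(s',g)$ be vertices and $q\in R_{s'}$. Take $x$ for $(s,g)$ and a take-over path $y$ for $q$ from $s'$. Lift $y$ from $(s',g)$, and continue so that all of $\mathcal T$ is used infinitely often. By 2., $\mathcal A$ has a run from $I$ on $xL(y)$. This run is in $q$ after $x$, so $q\in R_s$. The other inclusion is symmetric. ∎

By 3., we have $\theta(R_g,a)=R_{g'}$ for all $(g,a,g')\in\mathcal T$.

The alphabets below contain a letter for each transposition of $[n]$, which permutes the rows accordingly. Fix a word $z$ over these letters, the *tour*, that realizes the identity and whose nonempty prefixes realize all permutations.

**Proof of Proposition 4.1.** Let $n\ge6$, $h=\lceil n/2\rceil$ and $I=[h]$. Besides the transpositions, $\mathcal A$ has the following letters.

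- $\mathsf{dup}_{j,r}$, for $j\le h\le r\le n$, has the transitions $p\to p$ for $p\le h$, and $j\to p$ for $h<p\le r$.
- $\mathsf{put}_{i,j}$, for $i\le n$ and $j\le h$, has the transitions $p\to p$ for $p\in[h]\setminus\{j\}$, and $i\to j$.
- $\mathsf{mark}$ has the transitions $p\to p$ for $p\le h$.

The only accepting transition is $(1,\mathsf{mark},1)$. A run that avoids it is *unmarked*.

*The Markov chain.* A *move* is one letter, drawn uniformly from $\mathsf{mark}$ and the letters $\mathsf{put}_{i,j}$ with $i,j\le h$. The *phase* $(j,r)$, for $j\le h\le r\le n$, is the word
$$\mathsf{dup}_{j,r}\ z\ \mathsf{put}_{i,j}.$$
Here $i$ is drawn uniformly from $\{j,h+1,\dots,r\}$ only when the last letter is produced. Over a whole phase, the runs lead from each $p\in[h]$ to $p$, and there are no others.

A *round* is a move followed by all phases in a fixed order. The chain $\mathcal M$ produces rounds forever, the first with the move $\mathsf{mark}$. Its states are the positions in a round, together with the letter produced there.

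We check that $\mathcal M$ drives $\mathcal A$. The reachable set is $[h]$ after each move and each phase. Inside phase $(j,r)$ it is $\sigma([r])$, where $\sigma$ is the permutation realized so far.

For $q\in R_s$, first finish the round so that $q$ has a descendant $q'\in[h]$. A suitable choice of $i$ in the current phase achieves this. Then append a round with the move $\mathsf{put}_{q',j}$ for each $j\in[h]\setminus\{q'\}$. The result is a take-over path for $q$. It contains no $\mathsf{mark}$ and stops at the end of a round.

Finally, every label of $\mathcal M$ has an infinite run, by König's lemma. Almost surely it happens infinitely often that $\mathsf{mark}$ is followed by a take-over path for row $1$. Each time, the run takes the accepting transition.

Now let $\mathcal G$ be an equivalent GFM TELA, and take $H$ and $\mathcal T$ from Lem. B.1.

*Claim.* There are a vertex $(s_*,g_*)$ at the end of a round and a transition $\tau\in\mathcal T$ such that no $\mathcal T$-path from $g_*$ ending with $\tau$ has an unmarked run from $[h]$ on its label.

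Suppose not. Then for every vertex $(s,g)$ at the end of a round and every $\tau$, there is such a path from $g$ to some $g'$, with an unmarked run ending in some $q\in R_{g'}$. Append the lifting of the above take-over path for $q$, starting from any vertex $(s',g')$. Every run on the combined label is in $q$ at the junction. Its first part is thus the given run, and its second part reads no $\mathsf{mark}$. So all runs on this label are unmarked.

The combined path stops at the end of a round. We can therefore concatenate such paths forever, letting $\tau$ cycle through $\mathcal T$. All runs on the resulting word are unmarked, which contradicts Lem. B.1(2). This proves the claim.

*Labeling the states.* Let $B_g$ be the set of rows in $R_g$ that are not the end of any unmarked run from $[h]$ along a $\mathcal T$-path from $g_*$ to $g$. Then $B_{g_*}=\varnothing$, and:

> $(\dagger)$ If a $\mathcal T$-path from $g$ to $g'$ has an unmarked run from $p\in R_g$ to a row of $B_{g'}$, then $p\in B_g$.

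Call moves and phases *segments*. Take a path of $H$ from $(s_*,g_*)$ that consists of whole segments and uses $\tau$ in the last one. Let $B_0,\dots,B_e\subseteq[h]$ be the sets $B_g$ at the starts of these segments, so $B_0=\varnothing$.

In every segment, at least $h-1$ rows of $[h]$ start an unmarked run through the whole segment. By the claim, $|B_e|\ge h-1$. By $(\dagger)$, we have $B_{t+1}\subseteq B_t$ across a phase, and $|B_{t+1}|\le|B_t|+1$ across a move.

Let $1\le b\le h-2$, and let $t$ be the last index with $|B_t|<b$. The segment that starts there is a move, and $|B_{t+1}|=b$. During the phases of this round the set cannot grow, and by the choice of $t$ it cannot shrink. Since $|B_e|>b$, all these phases are completed by index $e$. So the same set $B$, of size $b$, occurs before and after each of them.

Pick $j\in[h]\setminus B$, any $r$ with $h\le r\le n$, and any permutation $\sigma$. Let $g$ be the state in phase $(j,r)$ of this round after a prefix of the tour that realizes $\sigma$. Then $R_g=\sigma([r])$. Each row $\sigma(p)$ with $p\in B$ leads to $p$ at the end of the phase, so it is in $B_g$ by $(\dagger)$. Each other row of $R_g$ descends from a row of $[h]\setminus B$ at the start of the phase, so it is not in $B_g$, again by $(\dagger)$. Hence $B_g=\sigma(B)$.

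Thus every pair $B'\subseteq R'\subseteq[n]$ with $1\le|B'|\le h-2$ and $|R'|\ge h$ equals $(B_g,R_g)$ for some state $g$. For a uniformly random pair among all $3^n$, the sizes $|B'|$ and $|R'|$ are binomially distributed with means $n/3$ and $2n/3$. By the law of large numbers, a fraction $1-o(1)$ of the pairs satisfies the constraints. ∎

**Proof of Proposition 4.2.** Let $r=\lfloor n/2\rfloor\ge2$ and $I=[r]$. Besides the transpositions, $\mathcal A$ has the letters $\mathsf{pick}_{i,c}$ for $i\le r$ and $c\le\ell$, with the transitions $i\to p$ for all $p\le r$. Let $T_c=\{(i,\mathsf{pick}_{i,c},1)\mid i\le r\}$ and $\alpha=\bigwedge_c\mathrm{Inf}(T_c)$. An infinite word with infinitely many pick letters has at most one infinite run, because the row before each pick is determined.

The chain $\mathcal M$ starts with a fixed pick letter and then alternates between the tour and a uniformly random pick letter. Its reachable sets are the sets $\sigma([r])$. A take-over path finishes the tour and picks the right row. Almost surely, for each $c$, a letter $\mathsf{pick}_{i,c}$ is infinitely often followed by the tour and a pick of row $1$. So $\mathcal M$ drives $\mathcal A$, and we take $H$ and $\mathcal T$ from Lem. B.1.

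Fix $R\subseteq[n]$ of size $r$ and a state $s$ in the tour with $R_s=R$. Let $G_R$ be the set of all $g$ for which $(s,g)$ is a vertex. A *lap* is a path of $H$ between two consecutive visits to vertices over $s$. It contains exactly one pick letter. All runs on its label start in one row of $R$, and they end in all rows of $R$.

Define a multigraph on $G_R\times R$. It has an edge $(g,q)\to(g',q')$ for each lap from $(s,g)$ to $(s,g')$ and each run from $q$ to $q'$ on its label. From any node $(g,q)$, Lem. B.1(1) gives a lap whose runs start in $q$. It leads to all nodes $(g',\cdot)$ for some $g'$. Following further laps, and using that $H$ is strongly connected, we reach every node. So the multigraph is strongly connected.

An in-tree and an out-tree at a common root keep it strongly connected with fewer than $2r|G_R|$ edges. The run of each edge visits at most one set $T_c$. Suppose that $\ell\ge2r|G_R|$. Then some $T_c$ is visited by no tree edge.

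Each transition of $\mathcal T$ lies on a lap. Each lap has an edge that avoids $T_c$, namely the one whose run enters row $2$ on the pick letter. Joining these edges by tree edges gives a closed walk that avoids $T_c$ and whose laps cover $\mathcal T$. Repeating it forever gives a word whose only run avoids $T_c$. This contradicts Lem. B.1(2).

Hence $|G_R|>\ell/(2r)\ge\ell/n$. By Lem. B.1(3), the $\binom nr$ sets $G_R$ are pairwise disjoint. ∎

**Proof of Proposition 4.4.** Extend the automaton of Prop. 4.1 by letters $e_{i,b}$, for $i\in[v]$ and $b\in[3]$, that act as the identity on $[n]$. Let $E_{i,b}$ be the set of transitions on $e_{i,b}$. Add the conjunct $\bigwedge_i\bigvee_b\mathrm{Fin}(E_{i,b})$ to the acceptance condition.

Let $\mathcal G$ be an equivalent GFM Büchi automaton. For $x\in[3]^v$, insert all letters $e_{i,b}$ with $b\ne x_i$ into the tour. All labels of the resulting chain satisfy the new conjunct, so the proof of Prop. 4.1 applies unchanged. It yields a reachable, strongly connected set $\mathcal T_x$ of transitions on at least $(1-o(1))3^n$ states. This set contains an accepting transition and reads all the inserted letters.

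Suppose that $\mathcal T_x$ and $\mathcal T_y$ share a state and that $x_i\ne y_i$. A run that uses all of $\mathcal T_x\cup\mathcal T_y$ infinitely often is accepting. But it reads each of $e_{i,1},e_{i,2},e_{i,3}$ infinitely often, a contradiction. So the $3^v$ sets of states are pairwise disjoint. ∎

**Proof of Proposition 4.5.** Let $Q=\{0,1\}$ and $I=\{0\}$. The letters are $a_{i,b}$ and $e_{i,b}$ for $i\in[v]$ and $b\in[3]$. Let $\Gamma$ be the set of letters $a_{i,b}$. On a letter of $\Gamma$, each state may *stay* or *switch* to the other state. On $e_{i,b}$ the only transition is $0\to0$, and it forms the set $E_{i,b}$. Let $F_{i,b}$ consist of the staying transitions on $a_{i,b}$ and the switching transitions on the letters $a_{i,b'}$ with $b'\ne b$. The two automata have the conditions
$$\bigwedge_i\bigvee_b\mathrm{Fin}(F_{i,b})\qquad\text{and}\qquad\bigwedge_{i,b}\big(\mathrm{Fin}(F_{i,b})\lor\mathrm{Inf}(E_{i,b})\big).$$

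For $x\in[3]^v$ and $u\in\Gamma^*$, let $\pi_x(u)$ be the parity of the number of letters from $\{a_{i,x_i}\mid i\in[v]\}$ in $u$. A run avoids all sets $F_{i,x_i}$ iff it switches exactly on these letters. Let $z_x$ be the concatenation of the words $e_{i,b}\,a_{i,b}\,e_{i,b}$ over all $i$ and all $b\ne x_i$. The following holds for both automata.

> $(*)$ A word $u_1z_xu_2z_x\dots$ with $u_t\in\Gamma^*$ is accepted if $\pi_x(u_t)=0$ for all $t$. It is rejected if $\pi_x(u_t)=1$ for infinitely many $t$.

In the first case, the run that avoids all $F_{i,x_i}$ exists and satisfies both conditions. For the second case, note that every run visits $F_{i,b}$ infinitely often for $b\ne x_i$, and never visits $E_{i,x_i}$. Under either condition, an accepting run therefore eventually avoids all $F_{i,x_i}$. It is in state $0$ before and after each $u_t$, so $\pi_x(u_t)=0$ for almost all $t$.

Let $\mathcal G$ be an equivalent limit-deterministic TELA with deterministic part $Q_D$. A *trap* is a nonempty set $K\subseteq Q_D$ that is strongly connected under $\Gamma$ and in which every state has a successor in $K$ for every letter of $\Gamma$. Distinct traps are disjoint.

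From each state of $Q_D$, some word over $\Gamma$ either blocks or takes all $\Gamma$-transitions of a trap. To find it, move to a bottom SCC of the $\Gamma$-transitions, and then read a missing letter or traverse the SCC. There is even one word $u$ that does this from all states of $Q_D$. We treat the states in turn, each time appending a suitable word for the state reached so far.

Fix $x$. By appending $a_{1,x_1}$ if necessary, we may assume $\pi_x(u)=0$. By $(*)$, $\mathcal G$ has an accepting run on $(uz_x)^\omega$, and this run eventually stays in $Q_D$. So there is a trap $K_x$ all of whose $\Gamma$-transitions are taken in infinitely many copies of $u$.

Every $\Gamma$-cycle in $K_x$ has parity $\pi_x$ equal to $0$. Otherwise we could insert an odd cycle into infinitely many of these copies. This would not change the set of transitions taken infinitely often, contradicting $(*)$.

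Now fix a trap $K$ and a state $g\in K$, and let $X=\{x\mid K_x=K\}$. The set
$$V=\{(\pi_x(w))_{x\in X}\mid w\in\Gamma^*\}$$
is a subspace of $\mathbb F_2^X$. If two words lead from $g$ to the same state, a common continuation closes both to cycles, so they give the same vector. Hence $|V|\le|K|$.

The coordinates $x\in X$ are pairwise distinct linear forms on $V$, since the letter $a_{i,x_i}$ separates $x$ from any $y$ with $y_i\ne x_i$. There are $|V|$ linear forms on $V$, so $|X|\le|K|$. Summing over all traps gives $3^v\le|Q_D|$. ∎

## C Proofs for Sec. 5

**Proof of Lemma 5.2.** "$\ge$": Let $(s,R)$ occur in an accepting bundle $F$. It suffices to give a scheduler from $s$ under which the label of the subsequent path almost surely has a run from $R$ that satisfies $\alpha$.

We first build a closed shadow path $y$ at $(s,R)$ such that, for each $q\in R$, some $F$-walk over $y$ uses every link and ends in $(s,R,q)$. Begin with the empty path and empty walks, and treat the states $q\in R$ in turn. The walk for $q$ currently starts in some node $(s,R,p)$. By (B1) we can prepend a closed walk at this node that uses every link. We prepend its shadow to $y$, and extend the other walks backwards by (B2).

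The scheduler maintains a shadow path of $F$. It repeatedly tries to follow a shortest shadow path to $(s,R)$ and then $y$, by playing the corresponding actions. If the MDP deviates, it continues with a shadow given by (B3) and tries again. The probability of success is bounded away from zero, so $y$ is almost surely traversed infinitely often.

By (B2), $F$-walks can always be extended backwards over the shadow path. Over each successful traversal of $y$ we use the walks built above. König's lemma yields an infinite $F$-walk from some node $(s,R,q)$ that uses every link infinitely often. Since $F$ is accepting, the run that this walk carries satisfies $\alpha$.

"$\le$": Let $\mathfrak S$ be an optimal finite-memory scheduler. By Lem. 3.5, it suffices to show that for each hub $(J,C,s,R)$ of $\mathcal M_{\mathfrak S}$ the pair $(s,R)$ projects into $W$.

Consider all paths $y$ from $s$, ending in some $s'$, and all edges $(s',p)\to(s'',p')$ of $C$ with $p\in\theta_C(R,y)$. Let $F$ consist of the corresponding links
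$$(s',\theta_C(R,y),p)\longrightarrow(s'',\theta_C(R,ys''),p'),$$
labeled by the action of $\mathfrak S$ in $s'$. Every node is reachable from some node $(s,R,q)$, and by (H2) it reaches all such nodes. This gives (B1). Condition (B2) holds by the definition of $\theta_C$, and (B3) holds by (H1).

The links carry exactly the transitions that the edges of $C$ carry. As $C$ is good, this set satisfies all atoms in $J$, and hence $\alpha$. Forgetting the memory of $\mathfrak S$ preserves (B1)–(B3) and the carried transitions. So it yields an accepting bundle of $\mathcal M$. ∎

**Proof of Theorem 5.3.** There are at most $|S|^2|\mathrm{Act}|\,4^nn^2$ links. We *decompose* a set of links by repeating two operations until nothing changes.

- Split each current part into the edge sets of its SCCs, dropping the links between SCCs.
- Delete a link whose shadow violates (B2) or (B3) within its part.

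This takes polynomial time and leaves pairwise disjoint bundles. Any bundle contained in the original set stays within one part, by (B1). It never loses a link, since it contains its own witnesses for (B2) and (B3). So it is contained in one of the resulting bundles.

For 1., go through all $2^f$ collections of Fin-sets. For each, delete the links that carry a transition from one of its sets, decompose the rest, and keep the accepting bundles. Let $F$ be any accepting bundle, and consider the collection of the Fin-sets that $F$ avoids. For this collection we obtain a bundle $F'\supseteq F$. It satisfies every atom that $F$ satisfies, so it is kept. Hence we find all of $W$.

For 2., treat each disjunct separately, starting with the decomposition of the set of all links. Keep each bundle that satisfies the disjunct. Any other bundle violates some clause $\mathrm{Fin}(T)\lor\varphi$. As $\varphi$ is fin-less, no subset of this bundle satisfies $\varphi$. So every bundle inside it that satisfies the disjunct avoids $T$. We delete its links that carry a transition of $T$, decompose the remainder, and continue in the same way. Each such step deletes at least one link, so there are polynomially many steps. Again we find all of $W$.

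By Lem. 5.2, it remains to compute a maximal reachability probability in the product of $\mathcal M$ with the subset automaton of $\mathcal A$. This MDP has at most $2^n|S|$ states. ∎
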